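# What Timing Reveals about Influence in Bounded-Degree Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Friends often take the same action at about the same time, either because one influences the other or because a hidden cause acts on both. Anagnostopoulos, Kumar, and Mahdian asked when the times of the actions suffice to tell these explanations apart, whether this is possible if all ties are symmetric, and how influence can be measured.

We answer these questions for a single cascade on an arbitrary network of bounded degree, in the following model. A hidden environment, fixed before the cascade starts, gives each user an arbitrary time-varying rate of action, bounded above and below. Influence multiplies this rate by a bounded factor that depends on the set of active friends. To each influence rule we attach an explicit number, its *visibility*. We prove that the rule can be told apart from correlation, for every bound on the rates, if and only if its visibility tends to infinity. A rule that forms a potential game is reproduced exactly by an environment without influence, whose rates obey wider bounds that do not depend on the size of the network.

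When all users respond in the same way to the number $a$ of their active friends, we also obtain optimal rates of estimation. Consider a connected symmetric $d$-regular network with $n>d+1$ users, observed in $T$ time steps. If the factor is $(a+1)^\alpha$, the optimal error for $\alpha$ has order $(\log\min(n,T))^{-d}$. If it is $e^{\alpha a}$, influence cannot be detected at all. With exact times, the latter becomes detectable if the hidden rates are uniformly Hölder with exponent above $1/(d+1)$, and it remains undetectable for exponents below this value.

**Keywords:** Social influence, Confounding, Identifiability, Hilbert transform, Potential games

## 1. INTRODUCTION

A social system records who is connected to whom, and when each user first takes an action. It seldom records why. Two friends may adopt a product within an hour of each other because one saw the other do so, or because both saw the same advertisement. Only in the first case will persuading one of them have an effect on the other.

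Anagnostopoulos, Kumar, and Mahdian [3] proposed to settle the matter by timing. Their *shuffle test* permutes the time stamps. Their *edge-reversal test*, which builds on [6], compares the two directions of a tie. They analyzed the first test under the assumption that, without influence, the active users draw their times independently from one common distribution. This assumption fails as soon as an advertisement reaches one city before another. The second test needs one-way ties, and homophily can produce the asymmetry that it looks for [16]. Among the problems left open in [3] are to find the conditions under which timing suffices, to handle symmetric ties, to allow several sources of correlation at once, and to quantify influence.

Shalizi and Thomas [16] showed that influence is not identified without further assumptions. Later work has supplied such assumptions: a network model from which hidden traits can be recovered [12], negative control variables [9], a bound on the strength of selection [7], or stationary Markov behavior [19]. Methods that rely on fine timing usually restrict how the hidden causes vary in time. They are constant multipliers in the timing-of-events approach [1], and they are slow in the jitter methods of neuroscience [2].

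The closest work is that of Mossel and Sridhar [14] on Hawkes processes. They detect influence through the jump that it causes in a rate. They note that mutual influences can cancel in statistics of pairs, and they overcome this with triples in which one node acts twice. Their baseline rates have bounded logarithmic derivatives. Hidden common signals behind stationary streams of repeated events are studied in [10, 20]. In the setting of [3] each user acts only once, and we allow hidden rates that are neither stationary nor continuous.

**Our contributions.** We work on an arbitrary network of bounded degree. The hidden rates are bounded above and below and do not react to the cascade. Influence multiplies a user's rate by a bounded function of the set of her active friends.

- We characterize the rules that timing can detect (Theorem 1). The criterion is one number computed from the rule, the network, and the time resolution. When it is large, we give a test for that rule which is valid against every hidden environment with the given bounds. When it is bounded, we construct an environment, with wider bounds, that imitates the joint law of all the time stamps.
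- For rules that depend only on the number of active friends, we estimate each finite difference of the rule at the optimal rate, with influence and confounding both present (Theorem 7). This settles the case of symmetric ties on connected regular networks (Corollary 8).
- For the rule $e^{\alpha a}$ on symmetric networks with exact times, we locate the degree of smoothness at which detection becomes possible (Theorem 9).

The reason that anything can be detected without smoothness is Hilbert's inequality. Let $h(u)=u/(u^2+\delta^2)$. If two times are independent with densities at most $K$, then $|\mathrm E\,h(t_i-t_j)|\le\pi K$ for every $\delta>0$. This bound survives averaging over hidden variables, so it plays the role of a Bell inequality, as do the constraints of [19] in their model. Influence along a one-way tie makes the same expectation grow like $\log(1/\delta)$. We extend this inequality to groups of users, and then show that these inequalities are the only obstacle to imitating influence.

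**Organization.** Section 2 defines the models. Section 3 states and proves the characterization. Section 4 treats estimation and symmetric ties, and Section 5 treats smooth environments.

## 2. MODELS OF CORRELATION AND INFLUENCE

The network $G$ is a directed graph on $n$ users, and $\Gamma_i$ is the set of users whom $i$ follows. Two users are *adjacent* if either follows the other, and distances refer to this relation. Each user is adjacent to at most $d$ others. The network is *symmetric* if all ties are mutual.

User $i$ becomes active at a time $t_i\in\Omega=(0,1]\cup\{\infty\}$, where $\infty$ means never. Densities on $\Omega$ are taken with respect to Lebesgue measure plus a unit mass at $\infty$. We observe $G$ and the *stamps* $\hat t_i=\lceil Tt_i\rceil/T$, where $T\ge2$ is an integer. We also allow $T=\infty$, in which case $\hat t_i=t_i$.

Both models involve a hidden variable $X$, the *environment*. All laws are conditional on $G$, and the law of $X$ is arbitrary. Thus $X$ may contain the traits that created the ties as well as all external events.

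**Correlation.** A law belongs to $\mathcal C(K)$ if, given $X$, the times are independent and each has density at most $K$ on $(0,1]$. This includes the correlation model of [3] when its time distribution has density at most $K$: let $X$ be the set of users who become active. Some bound is necessary, since otherwise $X$ could list the times themselves.

**Influence.** A *rule* $g$ assigns to each user $i$ and each set $S$ of other users a number $g_i(S)$ that depends only on $S\cap\Gamma_i$. We require $g_i(\emptyset)=0$ and $\|g\|:=\max_{i,S}|g_i(S)|\le M$. A law belongs to $\mathcal I(g,K)$ if $X$ determines measurable *baselines* $\beta_i:(0,1]\to[1/K,K]$ and, given $X$, an inactive user $i$ becomes active at time $s$ at rate

$$\beta_i(s)\,e^{g_i(S_s)},\qquad S_s=\{j:t_j<s\}.$$

Influence and confounding are therefore present together. Note that $\mathcal I(0,K)\subseteq\mathcal C(K)$.

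A *count rule* has the form $g_i(S)=f(|S\cap\Gamma_i|)$, where $f:\{0,\dots,d\}\to[-M,M]$ and $f(0)=0$. The continuous-time version of the logistic model of [3] is $f(a)=\alpha\log(1+a)$. The variant $f(a)=\alpha a$ is also considered there.

Throughout, $C$ denotes a positive constant that depends only on $d,K,M$ and may change from line to line. We write $C(\rho)$ if it also depends on $\rho$.

## 3. METHODOLOGY

We define visibility and state the main theorem in Section 3.1. Section 3.2 decomposes the likelihood. Section 3.3 constructs the imitating environment, and Section 3.4 constructs the test.

### 3.1 Measuring visibility

A *group of order* $m\ge1$ is a set $B$ of $m+1$ users. For $i\in B$, let

$$c_{i,B}=\sum_{A\subseteq B\setminus\{i\}}(-1)^{m-|A|}g_i(A).$$

This is the joint effect on $i$ of the other members of $B$, beyond the effects of their proper subsets. By Möbius inversion,

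$$g_i(S)=\sum_{\emptyset\ne A\subseteq S}c_{i,A\cup\{i\}}.\tag{1}$$

Call $i$ a *hub* of $B$ if she follows all its other members. Then $c_{i,B}=0$ unless $i$ is a hub, so only orders $m\le d$ matter. Also $|c_{i,B}|\le2^d\|g\|$.

The *imbalance* of $B$ is

$$\Delta_B=\max_{i\in B}c_{i,B}-\min_{i\in B}c_{i,B}.$$

For a pair $\{i,j\}$ it is $|g_i(\{j\})-g_j(\{i\})|$, the asymmetry that edge reversal looks for. If $i$ has two friends $j,l$ who are not adjacent, the imbalance of the three is $|g_i(\{j,l\})-g_i(\{j\})-g_i(\{l\})|$. This can be positive even if all ties are mutual.

A rule is *balanced* if all its imbalances vanish. Equivalently, there is a set function $\Phi$ with $g_i(S)=\Phi(S\cup\{i\})-\Phi(S)$, namely the one whose Möbius coefficient at each group $B$ is the common value of the $c_{i,B}$. In other words, the $g_i$ are the gains from acting in a potential game [13, 17].

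Let $\Delta_m(r)$ be the $r$th largest imbalance among the groups of order $m$, or $0$ if there are fewer than $r$ such groups. The *visibility* of the rule is

$$V=\max_{1\le m\le d}\ \max_{r\ge1}\ \Delta_m(r)\,\bigl(\log\min(r,T)\bigr)^m.$$

**THEOREM 1.** *Fix $d$, $K\ge1$, $M$, and $\eta\in(0,1)$. There are a number $V_0$ and a nondecreasing function $\kappa:[0,\infty)\to[1,\infty)$, with $\kappa(x)\to1$ as $x\to0$, such that the following holds for all $G$, $g$, and $T$ as in Section 2.*

*(a) If $V\ge V_0$, there is a test, depending on $g$, that reports influence with probability at least $1-\eta$ under every law in $\mathcal I(g,K)$, and with probability at most $\eta$ under every law in $\mathcal C(K)$.*

*(b) Let $1\le K_0\le K$ and $K'=K_0\,\kappa(V+\|g\|)$. For every law in $\mathcal I(g,K_0)$ there is a law in $\mathcal I(0,K')$ such that the two joint distributions of the stamps are within total variation distance $\eta$. If $g$ is balanced, they can be made equal.*

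Given a sequence of instances $(G,g,T)$ with $d$ and $M$ fixed, we say that influence is *detectable* if, for every $K$, there are tests of $\mathcal I(g,K)$ against $\mathcal C(K)$ whose worst-case error probabilities tend to zero. By Theorem 1, **influence is detectable if and only if $V\to\infty$.** Indeed, if $V$ is bounded along a subsequence, part (b) with $K_0=1$ and $\eta=1/2$ gives a fixed bound $K'$ for which no such tests exist.

### 3.2 Decomposing the likelihood

Condition on $X$. Let $p_i$ be the density that $t_i$ would have without influence. It takes values in $[1/C,C]$. The joint density is the product of the rates at the activation times, multiplied by the exponential of minus the integrated rates. By (1), it equals

$$p(t)=\prod_ip_i(t_i)\cdot\exp\Bigl(\sum_BO_B(t)+\sum_iR_i(t)\Bigr).\tag{2}$$

Here the *order term* $O_B(t)$ equals $c_{l,B}$ if all members of $B$ become active and $l$ is the last of them, and it equals $0$ if some member stays inactive. Equal times are ordered by the index of the user. The *waiting term* is

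$$R_i(t)=-\int_0^1\beta_i(s)\,\mathbf 1\{t_i\ge s\}\bigl(e^{g_i(S_s)}-1\bigr)\,ds.$$

We omit the order terms of groups without a hub, which are zero. Each remaining term is bounded by $C$ and involves only the users in one set $\Gamma_i\cup\{i\}$. Each user appears in at most $C$ terms. Consequently,

$$\text{the density of any one time, given all the others, lies in }[1/C,C].\tag{3}$$

### 3.3 Imitating influence

To imitate influence we must write (2) as a mixture of product densities with bounded factors. We attach an auxiliary variable to each term, in the spirit of [8].

Say that $F:\Omega^B\to\mathbb R$ has *cost at most* $x$ if

$$F(t)=x\,\mathrm E_\omega\prod_{j\in B}\varphi_j(\omega,t_j)$$

for some random variable $\omega$ and some functions with $|\varphi_j|\le1$. This is an integral form of the norm in the tensor algebras of Varopoulos [18]. Costs add under sums, series, and integrals, as one sees by mixing representations. They multiply under products, as one sees by taking independent $\omega$'s. Fixing or rounding a variable does not increase the cost. The representations below are explicit and depend measurably on all parameters.

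The first lemma turns a signed representation into a positive one. It is an analogue of the fact that quantum states close to the maximally mixed state are separable [5].

**LEMMA 2.** *If $F$ depends on $k\le d+1$ times and has cost at most $x$, then*

$$e^{F(t)}=\mathrm E_\omega\prod_jb_j(\omega,t_j),\qquad 1/\lambda(x)\le b_j\le\lambda(x).$$

*Here $\lambda$ is a nondecreasing function that depends only on $d$, and $\lambda(x)\to1$ as $x\to0$.*

**PROOF.** Let $J$ be the least positive integer for which $y:=e^{x/J}-1\le2^{-k}$. By the exponential series, $e^{F/J}-1$ has cost at most $y$. Write it as $y\,\mathrm E\prod_j\varphi_j$.

Let $(\varepsilon_1,\dots,\varepsilon_k)$ be independent of $\omega$ and uniform among the sign vectors whose product is $1$. The product of the signs over any nonempty proper subset has mean zero. Hence

$$e^{F/J}=\mathrm E\prod_j\bigl(1+\varepsilon_jy^{1/k}\varphi_j\bigr).$$

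Now multiply $J$ independent copies. The resulting factors lie between $(1-y^{1/k})^J$ and its reciprocal. We always have $y^{1/k}\le1/2$, and as $x\to0$ we have $J=1$ and $y\to0$. □

The next lemma shows that waiting terms are cheap, and that only the imbalance of an order term can be expensive. Its logarithm is the classical one for triangular truncation [11].

**LEMMA 3.** *(a) Each $R_i$ has cost at most $C\|g\|$.*

*(b) Let $B$ have order $m$, and restrict each of its times to a set consisting of $\infty$ and at most $N$ finite values. Then $O_B$ has cost at most $C\|g\|+C\Delta_B(\log2N)^m$. If $\Delta_B=0$, the bound $C\|g\|$ holds without any restriction.*

**PROOF.** (a) For each $s$,

$$e^{g_i(S_s)}-1=\sum_{A\subseteq\Gamma_i}\bigl(e^{g_i(A)}-1\bigr)\prod_{j\in A}\mathbf 1\{t_j<s\}\prod_{j\in\Gamma_i\setminus A}\mathbf 1\{t_j\ge s\}.$$

This has cost at most $C\|g\|$. Multiply by $\beta_i(s)\mathbf 1\{t_i\ge s\}$ and integrate.

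(b) With $c=\min_lc_{l,B}$, we have

$$O_B=\prod_{j\in B}\mathbf 1\{t_j\le1\}\cdot\Bigl(c+\sum_{l\in B}(c_{l,B}-c)\prod_{j\ne l}\mathbf 1\{j\text{ precedes }l\}\Bigr).$$

It suffices to show that one comparison has cost at most $\lceil\log_22N\rceil$. Sort the at most $2N$ possible pairs (time, user) for $j$ and $l$, and write their ranks in binary. Then $j$ precedes $l$ exactly when, at one position, $j$ has the bit $0$, $l$ has the bit $1$, and the prefixes before that position agree. Assign an independent random sign to each binary string. The indicator that two prefixes agree is the expected product of their signs. So each position costs at most $1$. □

**PROOF OF THEOREM 1(b).** It suffices to treat each value of $X$ and then mix.

*Rounding.* Rank the groups of each order with $\Delta_B>0$ by decreasing imbalance. If $B$ has rank $r$, let $N_B=\min(T,C_1r^2)$, where $C_1$ is a large integer. Whenever $N_B<T$, replace $O_B(t)$ in (2) by its value at the rounded times $\lceil N_Bt_j\rceil/N_B$. Let $\tilde p$ be the resulting density after normalization. It also satisfies (3).

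Let $\mathcal E$ be the event that two members of some modified group have the same finite rounded time. Outside $\mathcal E$, the densities $p$ and $\tilde p$ are proportional. By (3), each of them gives $\mathcal E$ probability at most $\sum_rC/(C_1r^2)$. Choose $C_1=C(\eta)$ so that this is at most $\eta/2$. Then $p$ and $\tilde p$ are within distance $\eta$. If $g$ is balanced, they are equal.

Since $\log2N_B\le\log2C_1+2\log\min(r,T)$ and $\Delta_B\le C\|g\|$, every ranked group satisfies

$$\Delta_B(\log2N_B)^m\le C(\eta)(V+\|g\|).\tag{4}$$

*Exact times.* If $T=\infty$, every ranked group has been modified. By Lemma 3 and (4), every term in the exponent of $\tilde p$ has cost at most $x=C(\eta)(V+\|g\|)$. Apply Lemma 2 to each term, with independent auxiliary variables. Each user appears in at most $C$ terms, so

$$\tilde p(t)\ \propto\ \mathrm E_\omega\prod_jp_j(t_j)\,b_j(\omega,t_j),\qquad 1/\Lambda\le b_j\le\Lambda:=\lambda(x)^C.\tag{5}$$

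Normalize each $p_jb_j$, and absorb the normalizing constants into the law of $\omega$. This exhibits $\tilde p$ as a mixture of product densities. Given $\omega$, the rate of user $j$ at time $s$ is $\beta_j(s)b_j(\omega,s)$ divided by the $p_j$-average of $b_j(\omega,\cdot)$ over $[s,1]\cup\{\infty\}$. It lies within a factor $\Lambda^2$ of $\beta_j(s)$. So $\tilde p\in\mathcal I(0,K_0\Lambda^2)$, and we take $\kappa=\Lambda^2$.

*Finitely many steps.* Let $T<\infty$. Under $\prod_jp_j$, use conditional quantiles to write $t_j$ as a function of its stamp $\hat t_j$ and of a uniform variable $u_j$ that is independent of the stamp. Given $u=(u_j)$, each time has at most $T$ finite values, one for each stamp. So Lemma 3 and (4) now also cover the groups with $N_B=T$.

As above, the exponential factor of $\tilde p$ equals $\mathrm E_\omega\prod_jb_j(\omega,u,\hat t_j)$. Integrating over $u$ shows that the stamps have the same law under $\tilde p$ as under the density proportional to

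$$\mathrm E_{\omega,u}\prod_jp_j(t_j)\,b_j(\omega,u,\hat t_j).$$

This has the form (5), and we conclude in the same way. □

### 3.4 The star test

Fix an integer $N$ with $2\le N\le T$. Put $L=\log N$, $\delta=N^{-1/(4d)}$, and $h(u)=u/(u^2+\delta^2)$. For a group $B$ of order $m\le d$ with a chosen center $i\in B$, let

$$Q(t)=\prod_{j\in B\setminus\{i\}}h(t_i-t_j),$$

with $Q=0$ if some member of $B$ stays inactive. Call $B$ *quiet* if no user outside $B$ who is adjacent to $B$ ever becomes active.

Let $g'$ be a trial rule with $\|g'\|\le M$, and let $O'_A$ be its order terms. The *score* of $B$ is

$$Y_B(g')=\mathbf 1\{B\text{ is quiet}\}\;Q(\hat t)\,\exp\Bigl(-\sum_{A\subseteq B}O'_A(\hat t)\Bigr).$$

The *star test* averages $Y_B(0)$ over suitable groups and reports influence if the average exceeds a constant. Nonzero trial rules will be used for estimation.

Since $|h|\le1/\delta$, $|h'|\le1/\delta^2$, and $N\le T$, we have

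$$|Q|\le N^{1/4},\qquad|Y_B(g')|\le CN^{1/4},\qquad|Q(\hat t)-Q(t)|\le C\delta^{-d-1}/N\le C.\tag{6}$$

#### 3.4.1 Theoretical analysis

We use the theorem of M. Riesz on conjugate functions [15]. For $1<p<\infty$ it gives a constant $C_p$, independent of $\delta$, such that $\|b*h\|_p\le C_p\|b\|_p$ for all $b\in L^p(\mathbb R)$. Taking $p=d+1$ and using Hölder's inequality, we get

$$\int_0^1\prod_{j=1}^k|(b_j*h)(s)|\,ds\le C(\Lambda)\tag{7}$$

whenever $k\le d$ and the $b_j$ are supported in $[0,1]$ and bounded by $\Lambda$.

**LEMMA 4.** *Let $b_j:(0,1]\to[0,\Lambda]$ for $j\in B$. With integrals taken over $(0,1]^B$:*

*(a) $\bigl|\int Q\prod_jb_j(t_j)\,dt\bigr|\le C(\Lambda)$.*

*(b) If also $b_j\ge1/\Lambda$ for all $j$, then for each $l\in B\setminus\{i\}$,*

$$-\int\mathbf 1\{l\text{ is last}\}\,Q\prod_jb_j(t_j)\,dt\ \ge\ \frac{L^m}{C(\Lambda)}-C(\Lambda).$$

**PROOF.** The integral in (a) equals $\int_0^1b_i\prod_{j\ne i}(b_j*h)$, so (7) applies.

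For (b), put $t_i=s$ and $t_l=s+u$ with $u>0$. Since $h$ is odd, integrating over $t_j<s+u$ for $j\ne i,l$ gives

$$\int_0^{s+u}b_j(t_j)h(s-t_j)\,dt_j=(b_j*h)(s)+U_j(s,u),$$

where $U_j(s,u)=\int_u^{1-s}b_j(s+v)h(v)\,dv\ge0$. The quantity to be bounded is therefore

$$\int_0^1\!\!\int_0^{1-s}b_i(s)\,b_l(s+u)\,h(u)\prod_{j\ne i,l}\bigl[(b_j*h)(s)+U_j(s,u)\bigr]\,du\,ds.$$

Both $\int_0^{1/2}h$ and $\int_0^1h$ equal $L/(4d)+O(1)$. Expand the product. The term that contains only the $U_j$ has a nonnegative integrand. Restricting it to $s,u\le1/2$, we find that it is at least

$$\frac{1}{2\Lambda^{m+1}}\int_0^{1/2}h(u)\Bigl(\int_u^{1/2}h\Bigr)^{m-1}du=\frac{1}{2m\Lambda^{m+1}}\Bigl(\int_0^{1/2}h\Bigr)^m.$$

Every other term has at most $m-2$ factors $U_j$, each at most $C(\Lambda)L$. The integral over $u$ contributes one more factor $C(\Lambda)L$, and (7) bounds the integral over $s$. So these terms total at most $C(\Lambda)L^{m-1}$ in absolute value, and (b) follows. □

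Let $g$ be the true rule. Define the *weight* $v_A$ of a group $A$ as $L^{|A|-1}$ times its imbalance under the rule $g-g'$.

**LEMMA 5.** *There is a constant $C_0$ for which the following holds. Under a law in $\mathcal I(g,K)$, condition on $X$ and on all times outside $B$, and suppose that $B$ is quiet. Let $\mu$ be the conditional mean of $Y_B(g')$. For $l\in B$, let $\gamma_l$ be the coefficient $c_{l,B}$ of the rule $g-g'$.*

*(a) If $g'=g$, then $|\mu|\le C_0$.*

*(b) Suppose that $v_A\le\rho$ for every group $A\subsetneq B$. If the center $i$ maximizes $\gamma_l$, then $\mu\ge v_B/C(\rho)-C(\rho)$. If it minimizes $\gamma_l$, the same bound holds for $-\mu$.*

*Moreover, $|\mathrm E[Y_B(0)\mid X]|\le C_0$ under every law in $\mathcal C(K)$.*

**PROOF.** A group with a hub is connected. If it meets both $B$ and the complement of $B$, it contains an outside neighbor of $B$, and so its order term vanishes. By (2), the conditional density on $(0,1]^B$ is thus

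$$z\prod_{j\in B}p_j(t_j)\exp\Bigl(R(t)+\sum_{A\subseteq B}O_A(t)\Bigr).\tag{8}$$

Here $z\in[1/C,C]$, and $R$ is the sum of the waiting terms that involve $B$.

Let $D_A=O_A-O'_A$ and $t^\circ_j=\lceil Nt_j\rceil/N$. The vectors $t$, $\hat t$, and $t^\circ$ put the members of $B$ in the same order unless two times are within $1/N$ of each other. This exceptional set has measure at most $C/N$. By (6), up to an additive error of at most $C$, the mean $\mu$ equals

$$z\int Q(t)\,e^{D_B(t)}\,e^{F(t)}\prod_jp_j(t_j)\,dt,\qquad F(t)=R(t)+\sum_{A\subsetneq B}D_A(t^\circ).$$

Apply Lemma 3(a) to $g$ and Lemma 3(b) to $g-g'$. This shows that $F$ has cost at most $C(1+\rho)$, where $\rho=0$ in case (a). By Lemma 2, $e^F\prod_jp_j$ is an average of products $\prod_jb_j$ with $1/C(\rho)\le b_j\le C(\rho)$. Finally,

$$e^{D_B}=e^{\gamma_i}-\sum_{l\ne i}\bigl(e^{\gamma_i}-e^{\gamma_l}\bigr)\mathbf 1\{l\text{ is last}\}.$$

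By Lemma 4(a), the constant $e^{\gamma_i}$ contributes at most $C(\rho)$ in absolute value. This proves (a).

If $i$ maximizes $\gamma_l$, all the differences $e^{\gamma_i}-e^{\gamma_l}$ lie in $[0,C]$, and one of them is at least $v_B/(CL^m)$. Lemma 4(b) then gives (b). If $i$ minimizes $\gamma_l$, the signs are reversed.

The last assertion follows from (6), Lemma 4(a), and the independence of the times given $X$. □

Call a family of groups *separated* if any two of them are at distance at least $3$. Each user lies in at most $C$ groups that have a hub. Hence, from any $r$ groups with hubs, a greedy choice extracts a separated family of size at least $r/C$.

**LEMMA 6.** *There is a constant $q>0$ such that the following holds under every law in $\mathcal I(g,K)$, for every separated family $\mathcal F$ of groups of order at most $d$.*

*(a) Except with probability $e^{-q|\mathcal F|/8}$, at least a fraction $q/2$ of the groups are quiet.*

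*(b) Given $X$ and the times outside all the groups, the vectors $(t_j)_{j\in B}$ for $B\in\mathcal F$ are independent. The law of each is the same as its law given $X$ and all the times outside $B$.*

**PROOF.** The sets of outside neighbors of the groups are disjoint, and each has at most $d(d+1)$ members. By (3), the number of quiet groups stochastically dominates a binomial variable with parameters $|\mathcal F|$ and $q=C^{-d(d+1)}$. Chernoff's bound gives (a). No term of (2) involves two of the groups, which gives (b). □

The conditioning in (b) determines which groups are quiet. Suppose that $|\mathcal F|\ge N/C$, and consider an average over $\mathcal F$ of scores bounded by $CN^{1/4}$. By Hoeffding's inequality, it is within $1$ of its conditional mean, except with probability

$$\epsilon_N=C\exp(-\sqrt N/C).\tag{9}$$

#### 3.4.2 Detecting influence

Set $\rho_0=0$. Choose constants $\rho_1\le\dots\le\rho_d$ in turn so that, with $C(\cdot)$ as in Lemma 5(b),

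$$\rho_m/C(\rho_{m-1})-C(\rho_{m-1})\ge2(C_0+3)/q.$$

A group $B$ of order $m$ is *heavy* if $v_B\ge\rho_m$. It is *critical* if it is heavy and contains no smaller heavy group. Every heavy group contains a critical one. By Lemma 5(b), a quiet critical group with a maximizing center satisfies

$$\mu\ge2(C_0+3)/q.\tag{10}$$

With a minimizing center, the same holds for $-\mu$.

**PROOF OF THEOREM 1(a).** Let $m$ and $r$ attain the maximum that defines $V$. Take $N=\min(r,T)$ and $g'=0$. Imbalances are at most $C$, so we can make $N$ as large as we wish by increasing $V_0$. We also require $V_0\ge\rho_d$, so that at least $r$ groups are heavy.

Extract a separated family of at least $r/C$ heavy groups. Replace each by a critical group inside it, and give that group a maximizing center. The test reports influence if the average of $Y_B(0)$ over these groups exceeds $C_0+1$.

Consider a law in $\mathcal I(g,K)$. On the event of Lemma 6(a), the conditional mean of the average is at least $C_0+3$, by (10). Hence the average is at least $C_0+2$, except with probability $\epsilon_N$.

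Now consider a law in $\mathcal C(K)$. The scores depend on disjoint sets of users, so they are independent given $X$. Their means are at most $C_0$ by Lemma 5. By Hoeffding's inequality, the average exceeds $C_0+1$ with probability at most $\epsilon_N$. For large $V_0$ we have $\epsilon_N\le\eta$. □

## 4. MEASURING INFLUENCE

### 4.1 Estimating a count rule

We now let the rule be an unknown count rule $f$. It is determined by its finite differences

$$\theta_m=\sum_{a=0}^m(-1)^{m-a}\binom maf(a),\qquad1\le m\le d.$$

In a group of order $m$, the coefficient $c_{i,B}$ equals $\theta_m$ for a hub and $0$ for any other member. Call the group an *open $m$-star* if it contains both a hub and a member who is not a hub. Open $m$-stars have imbalance $|\theta_m|$, and all other groups have imbalance zero. An open $1$-star is a one-way tie.

Let $r_m$ be the number of open $m$-stars. If $r_m=0$, the rule $f(a)=\theta\binom am$ is balanced and has $\theta_m=\theta$, so Theorem 1(b) imitates it exactly without influence. In general, the accuracy with which $\theta_m$ can be measured depends on the network only through $r_m$.

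**THEOREM 7.** *Fix $d$, $K>1$, $M>0$, and $1\le m\le d$. Suppose that $r_m\ge2$, and let $N=\min(r_m,T)$.*

*(a) There is an estimator $\hat\theta_m$, which does not use $K$, such that for every count rule $g$ and every law in $\mathcal I(g,K)$,*

$$|\hat\theta_m-\theta_m|\le C(\log N)^{-m}$$

*with probability at least $1-C\exp(-\sqrt N/C)$.*

*(b) For every estimator there are a count rule $g$ and a law in $\mathcal I(g,K)$ under which its error is at least $(\log N)^{-m}/C$ with probability at least $1/3$.*

**PROOF.** (a) Choose a separated family of at least $r_m/C$ open $m$-stars that all induce the same directed graph $H$, and identify each of them with $H$. For every subset $A$ of $H$ that is an open star of some order, fix a hub as its center. For a trial count rule $f'$, let $\bar Y_A(f')$ be the average score of the copies of $A$. Let $\hat f$ minimize the continuous function

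$$f'\mapsto\max_A|\bar Y_A(f')|$$

over the compact set of count rules, and let $\hat\theta_m$ be the $m$th difference of $\hat f$.

The exponential factor in a score depends only on $f'$ and on the order of the stamps. So $\bar Y_A(f')$ is a linear combination, with coefficients bounded by $C$, of at most $(d+1)!$ averages that do not depend on $f'$, one for each order. Apply (9) to a large constant multiple of each of these averages, and apply Lemma 6(a) to the copies of each $A$. Except with probability $\epsilon_N$, the following then holds for every $A$: at least a fraction $q/2$ of the copies are quiet, and $\bar Y_A(f')$ is within $1$ of its conditional mean for all $f'$ simultaneously.

On this event, Lemma 5(a) gives $\max_A|\bar Y_A(f)|\le C_0+1$ for the true rule $f$. Suppose that the $m$th difference of $f'$ differs from $\theta_m$ by at least $\rho_m/L^m$. Then $H$ is heavy, so it contains a critical group $A$. This group has positive weight and is therefore an open star. Its center is maximizing in all the copies or minimizing in all the copies. By (10), $|\bar Y_A(f')|\ge C_0+2$, so $f'\ne\hat f$. Hence $|\hat\theta_m-\theta_m|<\rho_m/L^m$.

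(b) Let $f(a)=\theta\binom am$ with $\theta=\tau(\log N)^{-m}$, where $\tau>0$. Its only nonzero difference is $\theta_m=\theta$. Thus $V=\tau$ and $\|g\|\le C\tau$. Choose the constant $\tau$ so small that $\|g\|\le M$ and $\kappa(V+\|g\|)\le K$, where $\kappa$ corresponds to $\eta=1/3$.

Theorem 1(b), with $K_0=1$, gives a law in $\mathcal I(g,K)$ and a law in $\mathcal I(0,K)$ whose stamps are within distance $1/3$. Under one of them, the estimator errs by at least $\theta/2$ with probability at least $1/3$. □

### 4.2 Symmetric ties

A symmetric network has no open $1$-stars, and reversing its edges changes nothing. If it is a disjoint union of cliques, it has no open stars at all, and every count rule is balanced. Otherwise, friends who are not adjacent to each other take over the role of one-way ties. Such triples also give identification in linear models of peer effects [4].

**COROLLARY 8.** *Fix $d\ge2$ and $M>0$. Let $G$ be connected, symmetric, and $d$-regular, with $n>d+1$ users. Put $L_*=\log\min(n,T)$.*

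*(a) As $n,T\to\infty$, a fixed count rule $f$ is detectable if and only if it is not linear on $\{0,\dots,d\}$. For $f(a)=\alpha a$ we have $\mathcal I(g,K)\subseteq\mathcal I(0,C)$.*

*(b) The count rule $f(a)=\alpha\log(1+a)$ is detectable if and only if $|\alpha|L_*^d\to\infty$. For $K>1$, the optimal error in estimating $\alpha$ has order $L_*^{-d}$, in the sense of Theorem 7.*

**PROOF.** Every user has two friends who are not adjacent, since otherwise she and her friends would form a whole component. So every user is a hub of an open $m$-star for each $2\le m\le d$. For these $m$ we get $1<n/(d+1)\le r_m\le2^dn$, and hence $\log\min(r_m,T)=\Theta(L_*)$. Also $r_1=0$.

A count rule is linear exactly when $\theta_2=\dots=\theta_d=0$. Theorem 1 now gives (a), where we take $T=\infty$ for the inclusion.

For (b), use $\log(1+a)=\int_0^\infty e^{-x}(1-e^{-ax})\,dx/x$ to obtain

$$\theta_m=(-1)^{m+1}\alpha\int_0^\infty e^{-x}(1-e^{-x})^m\,\frac{dx}x.$$

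The integral is positive, so $V=\Theta(|\alpha|L_*^d)$. This gives the criterion for detection. Theorem 7(a) with $m=d$ gives the estimator. The proof of Theorem 7(b), applied to this rule with $\alpha=\tau L_*^{-d}$, gives the lower bound. □

The logarithmic and the linear rule behaved alike in the experiments of [3]. On these networks, the first can be measured from timing and the second cannot be detected.

## 5. SMOOTH ENVIRONMENTS

A balanced rule causes no jump in the likelihood when two activation times cross. It does leave a kink, through the waiting terms. We now determine how smooth the environment must be for this kink to be seen.

For $0<\sigma\le1$, let $\mathcal I_\sigma(g,K)$ consist of the laws in $\mathcal I(g,K)$ whose baselines also satisfy $|\beta_i(s)-\beta_i(s')|\le K|s-s'|^\sigma$. In this section, $C$ may also depend on $\alpha$ and $\sigma$.

**THEOREM 9.** *Let $G$ be symmetric with maximum degree $d\ge1$, and let $r$ be the number of users of degree $d$. Let $T=\infty$, and let $g$ be the count rule $f(a)=\alpha a$ with $\alpha\ne0$.*

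*(a) If $\sigma>1/(d+1)$, there is a test of $\mathcal I_\sigma(g,K)$ against $\mathcal I_\sigma(0,K)$ with error probabilities at most $Ce^{-r/C}$.*

*(b) If $\sigma<1/(d+1)$, then $\mathcal I_\sigma(g,K)\subseteq\mathcal I_\sigma(0,C)$.*

**PROOF.** The only nonzero order terms belong to ties $\{i,j\}$, and they equal $\alpha\mathbf 1\{t_i\le1\}\mathbf 1\{t_j\le1\}$.

(a) Put $k=d+1$. Choose a separated family of at least $r/C$ groups $B=\Gamma_i\cup\{i\}$ of size $k$. Divide $(0,1]$ into intervals $I$ of a small length $w$. Let $\chi_I$ equal $1$ on the first half of $I$, $-1$ on the second half, and $0$ elsewhere. We use the score

$$Z_B=\mathbf 1\{B\text{ is quiet}\}\sum_I\prod_{j\in B}\chi_I(t_j),$$

which lies in $[-1,1]$.

Condition as in Lemma 5, and let $\mu$ be the conditional mean of $Z_B$ for a quiet group. In (8) the order terms are constant. We can write $R=\int_0^1P_s(x(s))\,ds$, where $x_j(s)=\mathbf 1\{t_j<s\}$ and $P_s$ is a multilinear polynomial in $(x_j)_{j\in B}$ with bounded coefficients. The coefficient of $\prod_{j\in B}x_j$ is

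$$(e^\alpha-1)^d\sum_{l:\ \Gamma_l\cup\{l\}=B}\beta_l(s).$$

It has absolute value at least $1/C$, and its sign $\zeta$ depends only on $\alpha$ and $d$.

On the cube $I^B$, the function $e^R$ equals a constant in $[1/C,C]$ times

$$1+\int_IP_s(x(s))\,ds+O(w^2).$$

Let $s_I$ be the midpoint of $I$. The $p_j$ are $\sigma$-Hölder with constant $C$, so for $s\in I$,

$$\int\chi_Ip_j=O(w^{1+\sigma}),\qquad\int_0^s\chi_Ip_j=p_j(s_I)\operatorname{dist}(s,\partial I)+O(w^{1+\sigma}).$$

Integrate the expansion against $\prod_j\chi_I(t_j)p_j(t_j)$. The constant $1$ contributes $O(w^{k+k\sigma})$. The remainder, and the monomials that miss a variable, contribute $O(w^{k+1+\sigma})$. The full monomial contributes a quantity of sign $\zeta$ and size at least $w^{k+1}/C$, up to an error $O(w^{k+1+\sigma})$. Summing over the $1/w$ intervals gives

$$\zeta\mu\ge w^k\bigl(1/C-Cw^{k\sigma-1}-Cw^\sigma\bigr).$$

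Without influence $R=0$, and so $|\mu|\le Cw^k\,w^{k\sigma-1}$.

Since $k\sigma>1$, we can fix a constant $w$ so small that $q/2$ times the first bound exceeds twice the second. Lemma 6 and Hoeffding's inequality then show that a threshold on the average of $\zeta Z_B$ has the stated error probabilities.

(b) For $\varphi:\Omega\to\mathbb R$, let $\|\varphi\|_\sigma$ be its supremum norm plus its $\sigma$-Hölder seminorm on $(0,1]$. Redefine cost by requiring $\|\varphi_j(\omega,\cdot)\|_\sigma\le1$. This norm is submultiplicative, so the rules for costs still hold. The proof of Lemma 2 is unchanged, and its factors have norm at most $(3/2)^J$.

Suppose that all terms of (2) have cost at most $C$ in the new sense. Then (5) holds for $p$ itself, with $b_j\ge1/C$ and $\|p_jb_j\|_\sigma\le C$. The survival function of the density proportional to $p_jb_j$ is $C$-Lipschitz and at least $1/C$. So the corresponding rate lies in $[1/C,C]$ and has Hölder constant at most $C$, as required.

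The order terms have cost at most $|\alpha|$. Each $R_i$ is a linear combination, with bounded coefficients, of a constant and the functions

$$F_A(t)=\int_0^1\beta_i(s)\prod_{j\in A}\mathbf 1\{t_j<s\}\,ds,\qquad\emptyset\ne A\subseteq\Gamma_i\cup\{i\}.$$

It remains to bound their costs. They vanish when some $t_j=\infty$, so we work on $(0,1]^A$ and set all factors to zero at $\infty$.

Take a smooth $\psi\ge0$, supported in $[1/2,2]$, with $\sum_{a\ge0}\psi(2^au)=1$ for $0<u\le1$. Then $F_A$ is the sum, over all vectors $(a_j)_{j\in A}$ of nonnegative integers, of

$$\int_0^1\beta_i(s)\prod_{j\in A}\psi\bigl(2^{a_j}(s-t_j)\bigr)\,ds.\tag{11}$$

Let $a=a_l$ be the largest index. For each $j\ne l$, apply Fourier inversion to $\psi$ and use the addition formula for the cosine. The functions $\cos(\xi t)$ and $\sin(\xi t)$ have norm at most $1+2|\xi|^\sigma$, and the Fourier transform of $\psi$ decays rapidly. Hence $\psi(2^{a_j}(s-t_j))$ is a mixture, of total mass at most $C2^{\sigma a_j}$, of products of a function of $s$ bounded by $1$ and a function of $t_j$ of norm at most $1$.

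After these substitutions, what remains of (11) is

$$t_l\mapsto\int_0^1y(s)\,\psi\bigl(2^a(s-t_l)\bigr)\,ds$$

for some function $y$ with $|y|\le K$. This is bounded by $C2^{-a}$ and is $C$-Lipschitz, so its norm is at most $C2^{-(1-\sigma)a}$. Thus (11) has cost at most $C2^{-(1-\sigma|A|)a}$.

At most $(a+1)^{d+1}$ vectors have largest index $a$. Since $\sigma|A|\le\sigma(d+1)<1$, the costs are summable. □

## 6. CONCLUSIONS

On networks of bounded degree, and against hidden environments with bounded rates, timing detects influence through its imbalance. The imbalance of a pair is what edge reversal looks for. The imbalance of a larger group survives when all ties are mutual, and each additional member gains a logarithmic factor in accuracy. Influence without imbalance is exactly imitated by correlation unless the environment is restricted further.

These results describe what is possible in principle. The optimal rates are logarithmic, our constants grow quickly with $d$, and we have not run the tests on data. The model also assumes that influence begins at once and that the environment does not react to the cascade.

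Several questions remain. How does visibility change when degrees grow with $n$, or when influence builds up gradually? What happens at $\sigma=1/(d+1)$? We have compared a rule with the absence of influence, and it is natural to ask whether any two rules with a balanced difference can imitate each other. Finally, the problem of finding individual influential users, also raised in [3], is not addressed here.
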